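# Large Targets and the Eigenvalue Floor: An Asymptotically Sharp Threshold for a Gaussian Readout at Fixed Input Width

Claude

*Autonomous unpublished manuscript*

Notes, January 2027

## 1 Introduction and Summary

**Model.** We use the setting of Edmonds's notes *Training the Middle Layer* (October 2026), cited as [E]. Unit vectors $\mathbf x_1,\dots,\mathbf x_D\in\mathbb R^M$ are sent to $\mathbf z_d=\mathbf W\mathbf x_d\in\mathbb R^{M'}$ and then through a frozen readout $f_3$. Gradient flow moves $\mathbf W$ to reduce $\mathcal E=\sum_d(f_3(\mathbf z_d)-y_d^*)^2$. With $\mathbf g_d=\nabla f_3(\mathbf z_d)$, the *rate matrix* and the *sensitivities* are

$$R_{dd'}=(\mathbf g_d^T\mathbf g_{d'})(\mathbf x_d^T\mathbf x_{d'}),\qquad \alpha_d=R_{dd}.$$

Since $\dot{\mathcal E}\le-4\lambda_{\min}(\mathbf R_t)\mathcal E$, a floor on $\lambda_{\min}$ forces geometric convergence. Conjecture 1 of [E] predicts $\lambda_{\min}(\mathbf R_t)\ge c\,\alpha_{\min}(t)$ at all times, provided $MM'/D$ exceeds a constant and the targets are realizable.

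**The question.** That conjecture counts the targets but ignores their size. A Gaussian-process readout has a fixed output scale, yet it realizes every target vector (Proposition 8). *How large can the targets be before the floor gives way, and what happens to $\mathbf R_t$ as they grow?*

**Assumptions.** The input width $M$ is fixed, $D\to\infty$, and $MM'/D\to C>1$. Write $\hat y=\mathbf y^*/\|\mathbf y^*\|$.

- **(A1)** $f_3$ is a centered Gaussian process with covariance $e^{-\|\mathbf z-\mathbf z'\|^2/2}$, independent of the data and of $\mathbf W_0$.
- **(A2)** *Separation:* $\min_{d\ne d'}\|\mathbf W_0(\mathbf x_d-\mathbf x_{d'})\|/\sqrt{\log D}\to\infty$.
- **(A3)** *Isotropy:* $\frac MD\sum_d\mathbf x_d\mathbf x_d^T\to I$, $\;M\sum_d\hat y_d^2\,\mathbf x_d\mathbf x_d^T\to I$, and $\max_d|\hat y_d|\to0$.
- **(A4)** *Size:* $\|\mathbf y^*\|/\sqrt{MM'}\to\beta\in[0,\infty)$.

For example, take $M\ge6$, independent uniform $\mathbf x_d$, a matrix $\mathbf W_0$ of independent $N(0,1/M)$ entries, and labels $\pm Y$. The separation is then at least $D^{1/2-2/(M-1)-o(1)}$, and $\beta=Y/\sqrt C$.

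**The answer.** The critical size is $\beta=2$, that is, $\|\mathbf y^*\|^2=4MM'$.

**Theorem 1** ([PROVED]; the threshold). *Assume (A1)–(A4).*

*(a) For every $\beta_0<2$ there are $c>0$ and $C_0$, independent of $M$, with the following property. If $\beta\le\beta_0$ and $C\ge C_0$, then with high probability*

$$\lambda_{\min}(\mathbf R_t)\ge c\max\{M',\alpha_{\min}(t)\}\qquad\text{for all }t\ge0 .$$

*Thus $\mathcal E_t\to0$ geometrically. Every $\mathbf z_d$ ends at distance at least $\big(2\log\frac4{4-\beta^2}\big)^{1/2}-o(1)$ from its start.*

*(b) Let $\beta>2$, with any $C>1$. For every fixed $T$, uniformly over $t\le T/M'$ and $d\le D$,*

$$\mathcal E_t\ge\big((\beta-2)^2-o(1)\big)MM',\qquad \alpha_d(t)=(1+o(1))M'.$$

*Consequently $\inf_t\lambda_{\min}(\mathbf R_t)/\alpha_{\min}(t)\to0$ in probability.*

Behind this is a formula for the trained rate matrix. Define $\mathbf A$ by $A_{dd'}=M\hat y_d\hat y_{d'}(\mathbf x_d^T\mathbf x_{d'})^2$.

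**Theorem 2** ([PROVED]; the trained rate matrix). *There is a universal $C^1$ function $\mu$ on $[0,\infty)$ with $\mu(0)=0$, $\mu'(0)=1$, $\mu'>0$ and $\mu(\infty)=2$, for which the following holds under (A1)–(A4). Let $\dot s_t=2M'(\beta-\mu(s_t))$ with $s_0=0$. Fix $\beta_0,\varepsilon,T>0$, where $T=\infty$ is allowed if $\beta_0<2$. There is $C_0$, independent of $M$, such that if $\beta\le\beta_0$ and $C\ge C_0$, then with high probability, for all $t\le T/M'$,*

$$\Big\|\frac{(f_3(\mathbf z_d))_d}{\sqrt{MM'}}-\mu(s_t)\hat y\Big\|\le\varepsilon,\qquad \Big\|\frac{\mathbf R_t}{M'}-I+\big(1-\mu'(s_t)\big)\mathbf A\Big\|_{\rm op}\le\varepsilon .$$

**What this says.**

- For labels $\pm Y$, the floor needs $C\ge Y^2/4$. Conversely, $C\ge(1+\varepsilon)Y^2/4$ suffices once $Y$ is large. So Conjecture 1, read as covering all realizable targets, is false for this readout whatever its constants.
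- Below the threshold the floor holds far outside the lazy regime: the number of correlation lengths travelled diverges as $\beta\uparrow2$. Since $C_0$ does not depend on $M$, both widths can be much smaller than $D$.
- The matrix $\mathbf A$ has rank at most $M(M+1)/2$ and norm $1+o(1)$, and $\hat y^T\mathbf A\hat y\to1$. Hence $\lambda_{\min}(\mathbf R_t)/M'\approx\min\{1,\mu'(s_t)\}$. Near the threshold the floor is lost along the target vector itself, while all but boundedly many eigenvalues stay near $M'$.

The threshold is sharp in the limit of large $C$, and we do not compute $C_0$. The loss bound in (b) concerns times $O(1/M')$, the scale on which (a) converges.

**Earlier work.** Lazy-training arguments (Chizat, Oyallon and Bach, 2019; Theorem 9 of [E]) keep the Jacobian near its initial value, and so cannot approach $\beta=2$. Bombari, Amani and Mondelli (arXiv:2205.10217) prove a floor at initialization with nearly linearly many weights. For random equations on a sphere, Montanari and Subag (arXiv:2306.13326) determine the threshold of a Hessian-descent algorithm, but their guarantee for gradient flow is not sharp.

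The closest predictions come from physics. Montanari and Urbani (arXiv:2502.21269) use mean-field equations to predict a critical output scale for interpolation by gradient flow in two-layer networks. Kent-Dobias (arXiv:2409.12781) relates large targets in random equations to spin-glass threshold energies. Our constant 2 is such an energy, in the sense of Cugliandolo and Kurchan (1993). Sellke (arXiv:2305.07956) proved that low-temperature Langevin dynamics reaches the threshold energy of pure spherical models; his Remark 1.5 leaves gradient flow open. Benning and Döring (arXiv:2410.09973) prove deterministic limits for a fixed number of gradient steps on one isotropic Gaussian field.

We know of no earlier proof of an exact threshold for a tangent-kernel floor along gradient flow. The loss of the target direction contrasts with the growth along the labels studied by Shan and Bordelon (arXiv:2105.14301).

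| Statement | Status | § |
|---|---|---|
| The limiting output created by training has norm at most 2 | Proved | 3.1 |
| The limiting ascent reaches height 2 | Proved | 3.2, 5.1 |
| Outputs and Jacobians at finitely many adaptive points | Proved | 4 |
| Collapse for $\beta>2$, every $C>1$ | Proved | 5.3 |
| Floor and formula for $\beta<2$, large $C$ | Proved | 5.4 |
| The exact threshold at a given $C$; polynomially large $M$ | Open | 6 |

## 2 Rescaling and Two Standard Tools

Put $N=M'$, $P=MN$, $\delta=C^{-1/2}$, $a_d=\sqrt M\,\mathbf x_d$, and

$$w=\frac{\mathbf W-\mathbf W_0}{\sqrt M},\qquad F(w)=P^{-1/2}\big(f_3(\mathbf W_0\mathbf x_d+wa_d)\big)_d,\qquad b=P^{-1/2}\mathbf y^*.$$

Weight matrices carry the Frobenius norm. Let $J$ be the Jacobian of $F$. Then $\mathcal E=P\|F-b\|^2$ and $\mathbf R=NJJ^T$. In the time $\tau=2Nt$ the flow is

$$\dot w=J^T(b-F),\qquad w_0=0.\tag{1}$$

Throughout, $o(1)$ tends to zero in probability as $D\to\infty$ with the other parameters fixed.

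The *decoupled model* replaces the functions $f_3(\mathbf W_0\mathbf x_d+\cdot)$ by independent copies $\xi_d$ of $f_3$. We call $\xi=(\xi_d)$ a *standard field*. This model does not need (A2), so it also makes sense for $M=1$ and $\mathbf x_d=1$.

**Lemma 3** ([PROVED]). *For each $\rho$ there is $L=L(M,\rho)$ such that, in both models, $F$, $J$ and $\nabla^2F$ have norm at most $L$ on $\{\|w\|\le\rho\}$ with high probability. The models can be coupled so that these objects differ by $o(1)$ on every such ball.*

*Proof.* For $j\le2$, consider $\langle v,\nabla^jF(w)[u_1,\dots,u_j]\rangle$ with $\|v\|,\|u_i\|\le1$. This Gaussian process is indexed by a bounded set of dimension at most $4P$. In the decoupled model its standard deviation and $L^2$-Lipschitz constant are $O_M(P^{-1/2})$, because directional derivatives of $\xi_d$ of order at most three have bounded variance. The Sudakov–Fernique and Borell inequalities bound its supremum by a constant.

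For the coupling, write $f_3=\chi*B$, where $B$ is white noise and $\chi^2$ is the $N(0,I/4)$ density. Define $\xi_d$ by keeping $B$ on the Voronoi cell of $\mathbf W_0\mathbf x_d$, using fresh noise elsewhere, and recentering. The $\xi_d$ are independent copies of $f_3$.

Let $\Delta$ be the minimum distance in (A2). If $\chi^2$ is centered within $\rho\sqrt M$ of $\mathbf W_0\mathbf x_d$, its mass outside the cell is at most $De^{-2(\Delta/2-\rho\sqrt M)^2}$. This is smaller than every power of $D$. By Cauchy–Schwarz, so are the variances of the coupling error and of its first three directional derivatives. Now repeat the supremum bound for the error. $\square$

On bounded time intervals we may therefore work in the decoupled model. We also use Grönwall's inequality in the following form. Suppose points obey Euler's recursion with step $h$, up to $o(1)$, and that either the points or the flow stay in a ball independent of $h$. Then, on a bounded time interval, the points stay within $O(h)+o(1)$ of the flow. The flow (1) satisfies $\|w_\tau\|\le\sqrt\tau\,\|F(0)-b\|$.

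The second tool is a version of the bootstrap in [E].

**Lemma 4** ([PROVED]). *(a) While $JJ^T\succeq\sigma^2I$, the error $\|F-b\|$ decays at rate at least $\sigma^2$, and the path length is at most the starting error divided by $\sigma$.*

*(b) Suppose that at some time $JJ^T\succeq4\sigma^2I$ and $\|F-b\|<\sigma\min\{1,\sigma/L\}$, where $L$ bounds $\nabla^2F$ within distance 1. Then $JJ^T\succeq\sigma^2I$ from then on.*

*Proof.* We have $-\frac d{d\tau}\|F-b\|=\|\dot w\|^2/\|F-b\|$ and $\|\dot w\|\ge\sigma\|F-b\|$, which gives (a). In (b), the bound $JJ^T\succeq\sigma^2I$ holds within distance $\min\{1,\sigma/L\}$, and by (a) the flow never travels that far. $\square$

## 3 A Deterministic Recursion

### 3.1 The ceiling

Identify $\mathbb R^k$ with the first $k$ coordinates of any larger space. Let $\varphi_z=e^{-\|z-\cdot\|^2/2}$, viewed in the reproducing kernel Hilbert space of this kernel.

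A *scheme* consists of distinct points $\omega_k\in\mathbb R^k$ and nonzero vectors $\bar q_k$ in a Euclidean space $\mathcal Q$, for $0\le k<n$. Put $K_{kl}=e^{-\|\omega_k-\omega_l\|^2/2}$. The matrix $(K_{kl}\langle\bar q_k,\bar q_l\rangle)$ is positive definite by Schur's bound ([E, Lemma 3]). Its Cholesky rows are vectors $\eta_k\in\mathbb R^{k+1}$, with positive last coordinate, such that

$$\langle\eta_k,\eta_l\rangle=K_{kl}\langle\bar q_k,\bar q_l\rangle .$$

Define $r_{kl}$ and $\bar F_k$ by

$$\omega_k=\sum_{l<k}r_{kl}\eta_l,\qquad \bar F_k=\sum_{l<k}r_{kl}K_{kl}\,\bar q_l ,$$

with $r_{kl}=0$ for $l\ge k$. In Section 4, $\omega_k$ becomes a weight matrix and $\bar F_k$ becomes the part of the output created by training.

The next bound is the analogue of the algorithmic threshold of spherical spin glasses (Subag, 2021; Huang and Sellke, 2022).

**Lemma 5** ([PROVED]). *In every scheme, $\|\bar F_k\|^2\le4\big(1-e^{-\|\omega_k\|^2/2}\big)$.*

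*Proof.* Let $\psi_1,\psi_2,\dots$ be the Gram–Schmidt vectors of $\bar q_0\otimes\varphi_{\omega_0},\ \bar q_1\otimes\varphi_{\omega_1},\dots$. The isometry $\eta_l\mapsto\bar q_l\otimes\varphi_{\omega_l}$ sends the $i$th coordinate vector to $\psi_i$. Fix a unit $v\in\mathcal Q$. Let $c_i$ be the coordinates of $\omega_k$, and put $\ell_i=\langle\psi_i,v\otimes\varphi_{\omega_k}\rangle$. Then $\langle v,\bar F_k\rangle=\sum_ic_i\ell_i$.

Put $\varrho_i=\sum_{j\ge i}c_j^2$ and $\Lambda_i=\sum_{j\le i}\ell_j^2$. The projection of $\varphi_{\omega_k}$ onto the closed span of $\{\varphi_z:z\in\mathbb R^{i-1}\}$ is $e^{-\varrho_i/2}\varphi_{(c_1,\dots,c_{i-1})}$. The vectors $\psi_1,\dots,\psi_i$ involve only that span, so $\Lambda_i\le e^{-\varrho_i}$. By Cauchy–Schwarz,

$$\Big(\sum_i c_i\ell_i\Big)^2\le\sum_i c_i^2e^{-\varrho_i/2}\cdot\sum_{i:\Lambda_i>0}\frac{\Lambda_i-\Lambda_{i-1}}{\sqrt{\Lambda_i}}\le\int_0^{\varrho_1}e^{-x/2}dx\cdot\int_0^1\frac{dx}{\sqrt x}.\qquad\square$$

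### 3.2 The ascent scheme

Fix $0<h\le1/4$ and take every $\bar q_k$ equal to one unit vector $\bar y$. Starting from $\omega_0=0$, define

$$\mu_k=\sum_{l<k}r_{kl}K_{kl},\qquad u_k=\eta_k+\sum_{l<k}r_{kl}K_{kl}(\omega_l-\omega_k),\qquad \omega_{k+1}=\omega_k+hu_k .$$

Each point has a new nonzero coordinate, so this is a scheme. Lemma 5 gives $\mu_k\le2$. Comparing coefficients, $r_{k+1,k}=h$ and

$$r_{k+1,l}=(1-h\mu_k)\,r_{kl}+h\sum_{l<j<k}r_{kj}K_{kj}r_{jl}\qquad(l<k).\tag{2}$$

Hence all $r_{kl}\ge0$. It follows that $\omega_{k+1}-h\eta_k$ is a convex combination of earlier points, so $\|\omega_k\|\le kh$.

Positivity also prevents the scheme from stalling below height 2. Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Its role in equations like (2) is classical; see Guionnet and Mazza (2005).

**Lemma 6** ([PROVED]). *Let $0\le\bar\mu<2\theta\le2$. Suppose that $\mu_j\le\bar\mu$ and $K_{jl}\ge\theta^2$ for all $j,l\in[k-p,k]$. Then $\mu_k\ge\theta^2\,ph\;\mathrm{sc}([\bar\mu/\theta,2])$.*

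*Proof.* The moments $m_i=\int(1-h\bar\mu+h\theta x)^i\,\mathrm{sc}(dx)$ satisfy $m_0=1$ and the Motzkin recursion

$$m_{i+1}=(1-h\bar\mu)m_i+h^2\theta^2\sum_{i'+i''=i-1}m_{i'}m_{i''}.$$

Induction in (2) gives $r_{jl}\ge h\,m_{j-l-1}$ for $k-p\le l<j\le k$. The expression $1-h\bar\mu+h\theta x$ is nonnegative on $[-2,2]$, and it is at least 1 for $x\ge\bar\mu/\theta$. So $m_i\ge\mathrm{sc}([\bar\mu/\theta,2])$. Keep the last $p$ terms of $\mu_k$ and discard the others, which are nonnegative. $\square$

## 4 At Finitely Many Weight Matrices

We now place a scheme inside the decoupled model. For $\omega\in\mathbb R^n$ let $[\omega]=M^{-1/2}\,\omega\otimes I_M$, padded with zero rows to size $N\times M$. Then $\|[\omega]\|=\|\omega\|$ and $[\omega]a_d=\omega\otimes\mathbf x_d$.

Let $\tilde\xi$ be a standard field. A *realization* of a scheme is a random linear map $\bar q\mapsto q$ from $\mathcal Q$ to $\mathbb R^D$ with two properties.

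- **(R1)** The image $q_k$ of $\bar q_k$ is a function of the restriction of $\tilde\xi$ to $\mathbb R^{kM}$. Almost surely, the $a_d$ with $q_{k,d}\ne0$ span $\mathbb R^M$.
- **(R2)** For all $\bar q,\bar q'$, we have $\sum_dq_dq'_d\,a_da_d^T=\langle\bar q,\bar q'\rangle I+o(1)$ and $\max_d|q_d|=o(1)$.

For $v\in\mathbb R^D$ put $A_v(\bar q)=\sum_dv_dq_d\,a_da_d^T$. Let $(\bar u_i)$ be an orthonormal basis of $\mathcal Q$, with images $(u_i)$. By (R2) the vectors $(u_{i,d}a_{dm'})_d$, indexed by $(i,m')$, are asymptotically orthonormal. Applying Bessel's inequality to each $(v_da_{dm})_d$ and summing over $m$ gives

$$\frac1M\sum_i\|A_v(\bar u_i)\|_F^2\le(1+o(1))\|v\|^2.\tag{3}$$

If $\bar y$ is realized as $\hat y$, then $\|A_v(\bar y)\|_F^2/M=v^T\mathbf Av$. So $0\preceq\mathbf A\preceq(1+o(1))I$. Also $\hat y^T\mathbf A\hat y\to1$ and $\max_dA_{dd}\to0$, by (A3).

Let $(\eta_l^*)$ be the basis of $\mathbb R^n$ dual to $(\eta_l)$. Define

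$$p_{kl}=K_{kl}\big(\eta_l^*+r_{kl}(\omega_l-\omega_k)\big),\qquad G_kv=P^{-1/2}\sum_dv_d\,\nabla'\tilde\xi_d(\omega_k\otimes\mathbf x_d)\,a_d^T,$$

where $\nabla'$ keeps the first $nM$ partial derivatives and sets the rest to zero. Finally, for unit $v$,

$$\Phi_k(v)=1-\Big\|\sum_lK_{kl}[\eta_l^*]A_v(\bar q_l)\Big\|^2+\Big\|\sum_l[p_{kl}]A_v(\bar q_l)\Big\|^2.$$

**Lemma 7** ([PROVED]). *Given a realized scheme, there are a standard field $\xi$ and a random orthogonal matrix $O$ such that the model with field $\xi\circ O$ satisfies the following at each $w=[\omega_k]$.*

*(a) $F=\sum_lr_{kl}K_{kl}\,q_l+P^{-1/2}\big(\tilde\xi_d(\omega_k\otimes\mathbf x_d)\big)_d+o(1)$.*

*(b) $J^Tq_k=\big[\eta_k+\sum_lr_{kl}K_{kl}\langle\bar q_k,\bar q_l\rangle(\omega_l-\omega_k)\big]+G_kq_k+o(1)$.*

*(c) Uniformly over unit $v$,*

$$\big|\,\|J^Tv\|^2-\Phi_k(v)\big|\le\delta\big(5+\min\{\|J^Tv\|^2,\Phi_k(v)\}\big)+o(1).$$

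*(d) All rows of $J$ have norm $1+o(1)$, uniformly.*

The rotation $O$ is harmless. It preserves Lemma 3, and it carries the flows of one model to those of the other without changing $F$, $JJ^T$ or distances. The construction adapts Householder tridiagonalization of Gaussian matrices (Trotter, 1984); Benning and Döring also use adapted coordinates.

We need one external result, a special case of the sample-covariance bounds of Bandeira, Boedihardjo and van Handel (*Matrix concentration inequalities and free probability*, Invent. Math. 234, 2023). Let $\mathsf Y$ be a centered Gaussian matrix with dimensions $O(N)$. Suppose that $\|\mathbb E\mathsf Y^T\mathsf Y\|\le1$, that $\|\mathbb E\mathsf Y\mathsf Y^T\|\le\delta^2+o(1)$, and that the covariance matrix of its entries has norm at most $1/N$. Then

$$\mathbb E\|\mathsf Y^T\mathsf Y-\mathbb E\mathsf Y^T\mathsf Y\|\le2\delta+\delta^2+o(1).\tag{4}$$

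By Gaussian concentration, the same bound holds with high probability.

*Proof of Lemma 7.* **Step 1: coordinates.** The reproducing kernel space $\mathcal K$ on $\mathbb R^N$ has the orthonormal basis $e^{-\|z\|^2/2}z^\nu/\sqrt{\nu!}$. A standard field is the standard Gaussian series over $\mathcal K^D$. Let $\mathcal K_j\subset\mathcal K^D$ be spanned by the basis elements whose monomials use only $z_1,\dots,z_j$. The $\mathcal K_j$-component of a field carries the same information as its restriction to $\mathbb R^j$. For $i>j$, multiplication by $z_i$ maps $\mathcal K_j$ isometrically into $\mathcal K_i\ominus\mathcal K_{i-1}$.

For $l<n$ and $m\le M$ put

$$\Psi_{lm}=\big(q_{l,d}\,a_{dm}\,\varphi_{\omega_l\otimes\mathbf x_d}\big)_d\in\mathcal K_{lM}.$$

These vectors are linearly independent by (R1). By (R2), their Gram matrix tends to $(\langle\eta_l,\eta_{l'}\rangle)\otimes I_M$. Gram–Schmidt in lexicographic order gives orthonormal $\psi_{lm}\in\mathcal K_{lM}$, determined by the restriction of $\tilde\xi$ to $\mathbb R^{lM}$, with

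$$\psi_{lm}=\sum_{j\le l}(\eta_j^*)_{l+1}\Psi_{jm}+o(1).$$

The vectors $z_i\psi_{lm}$ with $i>lM$ are orthonormal over all $(l,m,i)$. Let $Z^l=(\langle\tilde\xi,z_i\psi_{lm}\rangle)_{i>lM,\,m\le M}$. Given the $\mathcal K_{lM}$-component, $Z^l$ is a standard Gaussian matrix.

**Step 2: the rotation.** Let $\mathcal R_l$ be the operation on fields that replaces the coefficient matrix $Z^l$ by $\binom{\Theta^l}{0}$, where $\Theta^l=((Z^l)^TZ^l)^{1/2}$. Put $\xi'=\mathcal R_0\cdots\mathcal R_{n-1}\tilde\xi$. Applying $\mathcal R_l$ changes neither the restriction to $\mathbb R^{lM}$ nor the matrices $Z^j$ with $j<l$. So every replacement uses the $\psi_{lm}$ and $Z^l$ of $\tilde\xi$.

We make two observations.

- If $\xi$ is standard, then $\mathcal R_l\xi=\xi_1\circ Q$, with $\xi_1$ standard and $Q$ an orthogonal map fixing $\mathbb R^{lM}$. Indeed, choose $Q$ as a function of $Z^l$ so that $Q^TZ^l=\binom{\Theta^l}0$. Then $(\mathcal R_l\xi)\circ Q^{-1}$ has the same $\mathcal K_{lM}$-component and the same $Z^l$ as $\xi$. Its remaining component is a rotation of that of $\xi$, which is conditionally independent of $Z^l$ and rotation invariant.
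- If $Q$ fixes $\mathbb R^{(l+1)M}$, then $\mathcal R_l(\xi\circ Q)=(\mathcal R_l\xi)\circ Q$. This is because $Q$ preserves the span of the $z_i\psi_{lm}$ and fixes the inserted term.

Downward induction on $l$ gives $\xi'=\xi\circ O$ with $\xi$ standard.

**Step 3: values and the first $nM$ rows.** The terms $z_i\psi_{lm}$ with $i>nM$ vanish on $\mathbb R^{nM}$. The finitely many other entries of $Z^l$ are bounded in probability, and $\Theta^l=\sqrt N(I+o(1))$. So on $\mathbb R^{nM}$, up to an element of $\mathcal K^D$ of norm $o(\sqrt N)$,

$$\xi'_d(z)=\tilde\xi_d(z)+\sqrt P\sum_lq_{l,d}\,\langle z,\eta_l^*\otimes\mathbf x_d\rangle\,\varphi_{\omega_l\otimes\mathbf x_d}(z).$$

Such an element changes $F$ and $J$ by $o(1)$. Evaluating at $z=\omega_k\otimes\mathbf x_d$ gives (a), since $\langle\omega_k,\eta_l^*\rangle=r_{kl}$. Differentiating shows that the first $nM$ rows of $J^Tv$ are

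$$\sum_l[p_{kl}]A_v(\bar q_l)+G_kv+o(1),\tag{5}$$

uniformly over unit $v$. By the law of large numbers and (A3), $G_kG_k^T\to\delta^2I$ on those rows. Hence $\|G_k\|=\delta+o(1)$.

**Step 4: the other rows.** Let $\Pi$ be the projection onto the span of the $\psi_{lm}$, and put $\Psi^v_m=(v_da_{dm}\varphi_{\omega_k\otimes\mathbf x_d})_d$. For $i>nM$,

$$(J^Tv)_{im}=P^{-1/2}\big\langle\tilde\xi,\;z_i(I-\Pi)\Psi^v_m\big\rangle .$$

This vanishes for $v=q_k$. Combining this with (5), (R2) and the identity $\sum_lK_{kl}\langle\bar q_k,\bar q_l\rangle\eta_l^*=\eta_k$ proves (b).

Given the $\mathcal K_{nM}$-component, these entries define a centered Gaussian matrix $\mathsf Y$ acting on $v$, independent across $i$. Since $I-\Pi$ is a contraction,

$$\mathbb E\mathsf Y^T\mathsf Y\preceq I,\qquad \|\mathbb E\mathsf Y\mathsf Y^T\|\le P^{-1}\Big\|\sum_da_da_d^T\Big\|=\delta^2+o(1),$$

and the covariance of the entries has norm at most $M/P=1/N$. Moreover, $\sum_m\|\Psi^v_m\|^2=M$ and $\langle\Psi^v_m,\Psi_{lm'}\rangle=K_{kl}A_v(\bar q_l)_{mm'}$. Therefore

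$$\mathbb E\|\mathsf Yv\|^2=1-\Big\|\sum_lK_{kl}[\eta_l^*]A_v(\bar q_l)\Big\|^2+o(1).$$

By (4), $\|\mathsf Yv\|^2$ is within $3\delta+o(1)$ of this value. The term $G_kv$ changes the squared norm of (5) by at most $\delta^2+2\delta\min\{\|J^Tv\|^2,\Phi_k(v)\}^{1/2}+o(1)$. Adding the two errors gives (c).

If $v$ is a coordinate vector, then $A_v(\bar q_l)$ and $G_kv$ are uniformly $o(1)$. Gaussian concentration of $\|\mathsf Yv\|$ and a union bound over the $D$ choices give (d). $\square$

## 5 Along the Gradient Flow Path

In the units of Section 2, Theorem 2 asserts

$$\|F-\mu(s)\hat y\|\le\varepsilon,\qquad\big\|JJ^T-I+(1-\mu'(s))\mathbf A\big\|\le\varepsilon\tag{6}$$

at $w_\tau$, where $s=s(\tau)$ solves $\dot s=\beta-\mu(s)$ with $s(0)=0$. We first prove this in the decoupled model with $M=1$. We then transfer it to every $M$ without increasing $C_0$ in an $M$-dependent way.

### 5.1 The case $M=1$ and the function $\mu$

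Realize the ascent scheme by $\bar y\mapsto\hat y$. Here $\mathbf A=\hat y\hat y^T$, $\sum_lK_{kl}\eta_l^*=\eta_k$ and $\sum_lp_{kl}=u_k$. Also $G_k\hat y=o(1)$. Put $H=\langle\hat y,F\rangle$. At $[\omega_k]$, Lemma 7 gives

$$H=\mu_k+o(1),\qquad\nabla H=[u_k]+o(1),\qquad\|F-\mu_k\hat y\|\le\delta+o(1),\tag{7}$$

and $\Phi_k(v)=1-(1-\|u_k\|^2)\langle v,\hat y\rangle^2$.

So the points $[\omega_k]$ obey Euler's recursion for the flow $\dot\Omega=\nabla H(\Omega)$, $\Omega_0=0$. On bounded intervals, the numbers

$$\mu_k,\qquad \|u_k\|^2,\qquad \|\omega_k-\omega_l\|$$

are therefore within $O(h)+o(1)$ of

$$H(\Omega_{kh}),\qquad \|\nabla H(\Omega_{kh})\|^2,\qquad \|\Omega_{kh}-\Omega_{lh}\|.$$

The first list does not depend on $D$. The law of the second, as functions of time, does not depend on $h$. Hence both converge locally uniformly, as $h\to0$ and $D\to\infty$ respectively. Call the common limits $\mu(s)$, $\nu(s)$ and $\operatorname{dist}(s,s')$. They depend on no parameters.

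Along $\Omega$ we have $\dot H=\|\nabla H\|^2$ and $\big|\frac d{ds}\|\nabla H\|^2\big|\le2L\|\nabla H\|^2$. Passing to the limit, $\nu$ is continuous and positive, $\nu(0)=1$, $\mu(0)=0$ and $\mu'=\nu$. By Cauchy–Schwarz,

$$\operatorname{dist}(s,s')^2\le|s-s'|\,|\mu(s)-\mu(s')|.\tag{8}$$

**The limit of $\mu$ is 2.** Lemma 5 gives $\mu\le2$. Suppose that $\mu(\infty)<\bar\mu<2$. Choose $\theta\in(\bar\mu/2,1)$, and choose $S$ with $\theta^2S\,\mathrm{sc}([\bar\mu/\theta,2])>3$. By (8), the diameter of the window $[s,s+S]$ under $\operatorname{dist}$ tends to zero as $s\to\infty$. So for large $s$, and then small $h$, Lemma 6 applies on this window. It gives $\mu_k>2$, a contradiction.

**The training flow.** The curve $\Omega_{s(\tau)}$ has velocity $(\beta-\mu(s))J^T\hat y$. Letting $h\to0$ in (7), this is within $L(\delta+o(1))$ of $J^T(b-F)$. By Grönwall, $\|w_\tau-\Omega_{s(\tau)}\|=O(\delta)$ for $\tau\le T$, with a constant depending only on $T$ and $\beta_0$. Now (7), Lemma 7(c) and Lemma 3 give (6) on $[0,T]$ for all large $C$.

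### 5.2 From bounded times to all times

Let $\beta\le\beta_0<2$, and put

$$c_0=\min\{\mu'(s):0\le s\le\mu^{-1}(\beta_0)\}\in(0,1].$$

Then $s(\tau)\le\mu^{-1}(\beta_0)$ and $0\le\dot s(\tau)\le2e^{-c_0\tau}$.

Fix $\varepsilon\le c_0/4$. We claim there is $T_*=T_*(M,\beta_0,\varepsilon)$ such that, in either model and with high probability, (6) on $[0,T_*]$ implies (6) for all time with tolerance $2\varepsilon$.

Indeed, (6) gives $JJ^T\succeq(c_0/2)I$ on $[0,T_*]$. The initial error is at most 4. By Lemma 4(a), the error at $T_*$ is at most $4e^{-c_0T_*/2}$, and the path lies in the ball of radius $4\sqrt{2/c_0}$. Take $L$ from Lemma 3 for this radius plus 1. For large $T_*$, Lemma 4(b) applies, and the remaining path length is $O(e^{-c_0T_*/2})$. The remaining change in $s$ is also exponentially small. The claim follows by continuity.

For $M=1$, choose $T_*$ first and then $C_0$. This proves Theorem 2 for that model, including $T=\infty$.

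### 5.3 Every ratio $C$, and the collapse

Now let $M$, $\beta$, $C>1$ and $h>0$ be arbitrary. We build a scheme that follows the residual.

Take $\mathcal Q=\mathbb R\bar y\oplus\mathbb R^n$, and let $\zeta_k\in\mathbb R^{k+1}$ be the Cholesky rows of $K$. Given $\omega_0,\dots,\omega_k$, put

$$\bar q_k=\beta\bar y-\delta\zeta_k-\bar F_k .$$

Write the component of $\bar q_k$ orthogonal to $\bar y$ as $\delta\sum_{l\le k}\gamma_{kl}\zeta_l$. Since $\gamma_{kk}=-1$, we have $\bar q_k\ne0$. Then put

$$\omega_{k+1}=\omega_k+h\Big(\eta_k+\sum_{l<k}K_{kl}\big(r_{kl}\langle\bar q_k,\bar q_l\rangle+\delta^2\gamma_{kl}\big)(\omega_l-\omega_k)\Big).$$

Again each point has a new nonzero coordinate. *This scheme does not depend on $M$.*

Realize it by

$$\bar y\mapsto\hat y,\qquad \zeta_l\mapsto D^{-1/2}\big(\tilde\xi_d(\omega_l\otimes\mathbf x_d)\big)_d .$$

Property (R1) holds because each $q_{k,d}$ is a nondegenerate Gaussian built from values on $\mathbb R^{kM}$. Property (R2) follows from independence over $d$ and (A3). The same law of large numbers, with $\mathbb E[\tilde\xi_d(z')\nabla\tilde\xi_d(z)]=\varphi_z(z')(z'-z)$, gives

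$$G_kq_k=\delta^2\sum_l\gamma_{kl}K_{kl}[\omega_l-\omega_k]+o(1).$$

So Lemma 7(a,b) says that, at $[\omega_k]$,

$$b-F=q_k+o(1),\qquad[\omega_{k+1}]=[\omega_k]+hJ^T(b-F)+o(1).\tag{9}$$

These points therefore track the flow (1) to within $O(h)+o(1)$ on bounded intervals.

At $[\omega_k]$ we have $\langle\hat y,F\rangle=\langle\bar y,\bar F_k\rangle+o(1)$, and $\|[\omega_k]a_d\|=\|\omega_k\|$ for every $d$. Apply Lemmas 5 and 7(d), and let $h\to0$. Uniformly in $d$ and on bounded intervals,

$$\langle\hat y,F(w_\tau)\rangle\le2\sqrt{1-e^{-\|w_\tau a_d\|^2/2}}+o(1),\qquad\alpha_d=(1+o(1))N.\tag{10}$$

*Proof of Theorem 1(b).* By (10), $\|F-b\|\ge\beta-2-o(1)$, which is the loss bound. If $\lambda_{\min}(\mathbf R_t)\ge cM'$ held up to time $T/M'$, the loss would fall below $(\beta+2)^2e^{-4cT}MM'$. For any fixed $c>0$ and large enough $T$, this contradicts the loss bound. Finally, $\alpha_{\min}=(1+o(1))M'$ on the same interval. $\square$

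Since (9) holds for every $h$, the loss bound also covers any fixed number of gradient descent steps of size $h/(2M')$.

### 5.4 Transfer to every $M$

*Proof of Theorem 2.* Use the scheme of Section 5.3, and an orthonormal basis $(\bar u_i)$ of $\mathcal Q$ containing $\bar y$. We have $\langle[\eta]A,[\eta']A'\rangle=\langle\eta,\eta'\rangle\langle A,A'\rangle/M$. Expanding each $\bar q_l$ in the basis therefore gives

$$\Phi_k(v)=1-\frac1M\sum_{i,j}\mathsf S_{ij}\big\langle A_v(\bar u_i),A_v(\bar u_j)\big\rangle,\tag{11}$$

where the symmetric matrix $\mathsf S$ depends only on the scheme and on $k$. In particular it does not depend on $M$.

Choose $C_0$ so that (6) holds for $M=1$ up to time $T$, with a small tolerance $\varepsilon_1$. Fix $M$, $C\ge C_0$ and a finite $T'\le T$. Take $h$ so small that the tracking errors on $[0,T']$ are below $\varepsilon_1$, both for this $M$ and for $M=1$.

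In the model with $M=1$, let $v$ be the normalized realization of a unit vector $\bar v\in\mathcal Q$. Then $\Phi_k(v)=1-\bar v^T\mathsf S\bar v+o(1)$. Comparing Lemma 7(c) with (6) yields

$$\big\|\mathsf S-(1-\mu'(s))\,\bar y\bar y^T\big\|=O(\varepsilon_1+\delta),\qquad s=s(kh).$$

The implied constant depends only on the maximum of $\mu'$ over the range of $s$ up to time $T$.

Return to general $M$, and insert this estimate in (11). By (3),

$$\Phi_k(v)=1-(1-\mu'(s))\,v^T\mathbf Av+O(\varepsilon_1+\delta).$$

Lemma 7(c) now gives the second inequality in (6), with tolerance $O(\varepsilon_1+\delta)$. For the first inequality, (9) shows that $\|F-\mu(s)\hat y\|$ at $[\omega_k]$ tends to $\|(\beta-\mu(s))\bar y-\bar q_k\|$. This number is the same as for $M=1$.

The tolerance obtained depends on neither $M$ nor $T'$. Choose $\varepsilon_1$ small and $C_0$ large, and pass to the original model by Lemma 3. If $T=\infty$, take $T'=T_*$ and apply Section 5.2. $\square$

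*Proof of Theorem 1(a).* Apply Theorem 2 with $T=\infty$ and $\varepsilon=c_0/4$. It gives $\lambda_{\min}(\mathbf R_t)\ge c_0M'/2$ and $\alpha_d\le2M'$ for all $t$, so $c=c_0/4$ works.

At a large fixed time, $\langle\hat y,F\rangle$ is arbitrarily close to $\beta$. By Lemma 4(a), the remaining motion is then arbitrarily small. Solving (10) for $\|w_\tau a_d\|$ gives the displacement bound. $\square$

### 5.5 The unreachable targets are realizable

**Proposition 8** ([PROVED]). *Assume (A1), $2\le M\le M'$ and $D\le MM'$. Suppose any $M$ or fewer of the $\mathbf x_d$ are linearly independent, and that the $\mathbf x_d$ are distinct. Then every fixed $\mathbf y^*$ is almost surely realizable.*

*Proof.* Split the inputs into at most $M'$ groups of size at most $M$. Let $g_d$ be the coordinate vector indexed by the group of $d$. The matrices $g_d\mathbf x_d^T$ are linearly independent.

Consider tuples $(\xi_d)$ of $C^1$ functions on the unit ball. Call a tuple *good* if $w\mapsto(\xi_d(w\mathbf x_d))_d$ takes the value $\mathbf y^*$, with surjective Jacobian, at some $\|w\|<1$. The good tuples form an open set, which contains $\xi_d(z)=y_d^*+\langle g_d,z\rangle$. The reproducing kernel space is dense in $C^1$ of the ball. So a standard field is good with some probability $p>0$.

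Let $U\in\mathbb R^{M'\times M}$ have orthonormal columns, and fix an integer $m$. As $j\to\infty$, the points $ijU\mathbf x_d$, for $i\le m$ and $d\le D$, move arbitrarily far apart. By the coupling in Lemma 3, the $m$ tuples $(f_3(ijU\mathbf x_d+\cdot))_d$ converge in law to independent standard fields. If any one of them is good, then $\mathbf y^*$ is realizable. The probability of non-realizability is therefore at most $(1-p)^m$, for every $m$. $\square$

## 6 Open Problems

1. **The threshold at a given ratio.** Find the critical $\beta$ for each fixed $C$. Theorem 1 shows that it is at most 2 and approaches 2 as $C\to\infty$. At finite $C$ the recursion of Section 5.3 has no evident positivity, so Lemma 6 does not carry over. Whether targets of unit size allow every $C>1$ remains open.
2. **Large input width.** Prove the same threshold when $M$ is a power of $D$. The recursion does not depend on $M$, but the constant in Lemma 3 does.
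3. **Longer times.** For $\beta>2$, does the loss stay of order $MM'$ forever?
4. **Other readouts.** Find the critical size for cosine features with finitely many frequencies, and for initial points that are not separated.
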